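# Likelihood Rules for Choice of Neighbors in Markov Random Fields with Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of neighbors from a single image by Schwarz's criterion (BIC), computed from the exact likelihood of a block of pixels given its surroundings. The image comes from a Markov random field on $\mathbb Z^d$, $d\ge2$, with finitely many gray levels and positive, translation invariant conditional probabilities of finite range. No mixing or uniqueness condition is imposed.

When the candidates are the square windows of all sizes, BIC eventually chooses the smallest window containing the true neighborhood, with probability one. Neither a bound on the range nor stationarity is needed.

For stationary fields we also prove a substitute for Wilks' theorem. On average over octaves of the image size, the maximized log likelihood ratio of a correct class with $k$ parameters is $O(k\ln 2k)$ in probability, with a constant depending only on $d$. This applies to finite lists of arbitrary shapes and to unbounded lists such as the discs, provided the list has a smallest correct member. For each $\varepsilon>0$, the sizes below $X$ at which BIC errs with probability above $\varepsilon$ then lie in only $O(\ln\ln X)$ octaves.

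## 1. INTRODUCTION

Markov random fields are standard models in spatial statistics, texture analysis and image restoration [2–4]. To fit one, we must decide which pixels count as neighbors of a given pixel. Kashyap, Chellappa and Ahuja [1] treated this as a choice among classes of models. For Gaussian autoregressive fields they derived a Bayes rule and a simplified rule, which is Schwarz's criterion [5]. They asserted that the simplified rule is consistent, referring to unpublished notes for the method of proof; see also [6].

A digital image has finitely many gray levels, and for such fields the same question meets an obstacle. One set of conditional probabilities may admit several joint laws [7], and at a critical point the sufficient statistics may have non-Gaussian limits [8]. The quadratic expansion of the log likelihood, on which the derivation of BIC rests, is then unavailable.

Three kinds of decision rule have been studied for these fields:

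(1) penalized pseudo-likelihood,

(2) direct comparison of block frequencies,

(3) penalized likelihood.

The first kind avoids the likelihood. Ji and Seymour [9] proved its consistency for finite lists of candidates, allowing phase transition. Csiszár and Talata [10] proved strong consistency for arbitrary shapes of radius $o((\ln n)^{1/(2d)})$, where $n$ is the number of pixels, using a modified penalty.

The second kind is represented by the range estimator of Peres and Shields [11], which also makes no use of the likelihood.

The third kind is the one proposed in [1]. Seymour and Ji [12] derived it as an approximate Bayes rule for Gibbs fields, and Guyon and Yao [13] gave general conditions for the consistency of penalized criteria. These analyses require regular asymptotic behavior of the criterion. For Markov chains, where there is no phase transition, Csiszár and Shields [14] proved that BIC is strongly consistent with no bound on the order.

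We prove two main results about the third kind of rule. The first is the lattice version of the Csiszár–Shields theorem. Among all square windows, BIC is strongly consistent for every positive finite-range field with finitely many gray levels and translation invariant conditional probabilities (Theorem 5).

The second concerns such fields when they are stationary. It bounds the likelihood ratio by the growth of a conditional entropy between two image sizes (Theorem 2). Since this entropy grows at most logarithmically, the likelihood ratio is bounded in probability at most scales, at every parameter value. This gives consistency for more general shapes outside a very sparse set of sizes (Theorem 4). We do not know whether that exceptional set can be removed.

Section 2 states the bounds for the likelihood. Section 3 defines the decision rules, and Section 4 derives their properties. Square windows are treated in Section 5, and Section 6 discusses earlier work. The likelihood bounds are proved in the two appendices.

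## 2. BOUNDS FOR THE LIKELIHOOD OF OBSERVATIONS FROM A MARKOV RANDOM FIELD

Let $y(s)\in\{0,\dots,G-1\}$ be the gray level at $s\in\mathbb Z^d$, where $G\ge2$ and $d\ge2$. Lattice distances are measured in the maximum norm $\|\cdot\|$. The Euclidean norm of a vector is written $|\cdot|$.

A *neighborhood* is a finite set $Q\subset\mathbb Z^d\setminus\{0\}$ with $Q=-Q$. Its radius is $r(Q)=\max_{q\in Q}\|q\|$, with $r(\emptyset)=0$.

A *pattern* $\alpha$ assigns nonzero gray levels to a nonempty finite set of sites, whose number is denoted by $|\alpha|$. It *occurs* in $y$ if $y$ has those levels at those sites. It *belongs to* $Q$ if all differences of distinct sites of $\alpha$ lie in $Q$. Let $k(Q)$ be the number of translation classes of patterns belonging to $Q$. This number increases strictly when $Q$ is enlarged.

For a finite set $B$, let $T^B_\alpha(y)$ count the translates of $\alpha$ that meet $B$ and occur in $y$. These counts form a vector $T^B\in\mathbb Z^{k(Q)}$. The class $C_Q$ consists of the fields for which, for some $\theta\in\mathbb R^{k(Q)}$ and every finite $B$,

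$$P(y\text{ on }B\mid y\text{ outside }B)\ \propto\ \exp\big(\theta\cdot T^B(y)\big). \tag{2.1}$$

By the Hammersley–Clifford theorem [2, 7], these are exactly the fields whose one-site conditional probabilities are positive, translation invariant, and dependent only on the neighbors in $Q$. The conditional probabilities determine $\theta$. The joint law need not be unique or stationary.

Throughout, the image follows any law satisfying (2.1) with parameter $\theta^0$. The true neighborhood $Q^0$ is the smallest one to which all patterns with $\theta^0_\alpha\ne0$ belong, and $r_0=r(Q^0)$. Parameters of a smaller class are embedded in a larger class by appending zeros.

EXAMPLE 1. *Binary images.* For $d=G=2$, the four-neighborhood has $k=3$ and the eight-neighborhood has $k=10$. Both classes contain the Ising model at every positive temperature, including the critical one.

EXAMPLE 2. *Regular families.* Call a family $\mathcal Q$ of neighborhoods *regular* if there is an $\epsilon_0\in(0,1]$ such that each $Q\in\mathcal Q$ contains every $q\ne0$ with $\|q\|\le\epsilon_0r(Q)$. Every finite family is regular. So are the family of all Euclidean discs, which is the usual hierarchy of neighborhood orders, and the family of all square windows

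$$W_R=\{q\ne0:\|q\|\le R\},\qquad R=0,1,2,\dots.$$

Unless stated otherwise, constants $c,C>0$ may depend on $d$, $G$, the field and the family. They do not depend on the member $Q$ or on the image size.

In a regular family, write $r=r(Q)$ and $k=k(Q)$. The subsets of $\{0,\dots,\lfloor\epsilon_0r\rfloor\}^d$ containing the origin support patterns that belong to $Q$ and are distinct under translation. Hence

$$(r+1)^d\le C\ln 2k,\qquad \#\{Q\in\mathcal Q:k(Q)=k\}\le(2k)^C. \tag{2.2}$$

The second inequality follows from the first, because $W_r$ has at most $2^{(2r+1)^d}$ subsets.

*Bounds for the Likelihood Ratio*

Let $\Omega=\{1,\dots,N\}^d$, $n=N^d$ and $T=T^\Omega$. Let $p_\theta(y)$ be the conditional probability (2.1) with $B=\Omega$. For $Q\supseteq Q^0$, let $\mu$ be the true conditional law of $T$ given the pixels outside $\Omega$. Define

$$\ell(h)=\ln\frac{p_{\theta^0+h}(y)}{p_{\theta^0}(y)}=h\cdot T-\ln\sum_x\mu(x)e^{h\cdot x},\qquad \Lambda_N(Q)=\sup_{h\in\mathbb R^{k(Q)}}\ell(h). \tag{2.3}$$

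The function $\ell$ is concave and $\ell(0)=0$, so $\Lambda_N(Q)\ge0$.

THEOREM 1. *Let $\mathcal Q$ be regular. There are constants $C_1,C_2,\delta_0>0$ such that the following statements hold for large $N$. Here $Q$ ranges over the members containing $Q^0$, and*

$$k=k(Q),\qquad \kappa=(2k)^{C_1},\qquad \rho=8\sqrt{\kappa k(\ln n)/n}.$$

(a) *If $k\le n^{\delta_0}$, then $\rho\le1/\kappa$, and with probability at least $1-n^{-2k}$,*

$$\ell(h)\le-\frac{ns^2}{8\kappa}\qquad\text{whenever }\rho\le s\le1/\kappa\text{ and }|h|\ge s. \tag{2.4}$$

(b) *If $k\le n^{\delta_0}$, then for all $t>0$,*

$$P\big(\Lambda_N(Q)\ge t\big)\le n^{k/4}(2k\ln n)^{C_2k}e^{-t}+n^{-2k}. \tag{2.5}$$

(c) *For each $\delta\in(0,1)$ there is a $\gamma>0$ such that, for $N\ge N(\delta)$, with probability at least $1-1/n$,*

$$\Lambda_N(Q)\le(\tfrac12-\gamma)\,k\ln n\qquad\text{simultaneously for all }Q\text{ with }k>n^\delta. \tag{2.6}$$

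The proof is in Appendix I. These bounds will exclude every class that is much larger than necessary. To exclude a class with only a few superfluous parameters, we must remove the factor $\ln n$.

Let $H_N(Q)$ be the conditional Shannon entropy of $T$ given the pixels outside $\Omega$, that is, the expected entropy of $\mu$. Call $I_j=\{N:2^j\le N<2^{j+1}\}$ the $j$th *octave*.

THEOREM 2. *Suppose the field is stationary. Let $Q\supseteq Q^0$ have any shape, and let $k=k(Q)$. Then $H_N(Q)$ is nondecreasing in $N$, and for $N\ge8k(r(Q)+1)$,*

$$\Big(E\sqrt{\Lambda_N(Q)}\Big)^2\le1025\,\Big(H_N(Q)-H_{\lfloor N/(8k)\rfloor}(Q)+\ln2\Big). \tag{2.7}$$

*Consequently,*

$$\limsup_{J\to\infty}\frac1J\sum_{j<J}\ \max_{N\in I_j}\Big(E\sqrt{\Lambda_N(Q)}\Big)^2\le1200\,d\,k\ln(32k). \tag{2.8}$$

The proof is in Appendix II.

*Comments.* (1) The bound (2.8) depends on the field only through $d$ and $k$. It is the same at high temperature, at a critical point, and where phases coexist. The numerical constants have not been optimized.

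(2) When Wilks' theorem [15] applies, $2\Lambda_N$ is asymptotically $\chi^2_k$. The dependence on $k$ in (2.8) is therefore correct up to the logarithm.

(3) Consider the test that rejects $\theta^0$ when $\Lambda_N>t$. By Markov's inequality, its size averaged over octaves is asymptotically at most $(1200\,dk\ln(32k)/t)^{1/2}$. In this averaged sense, one threshold serves for all stationary fields in the class.

## 3. DECISION RULES FOR A FAMILY OF NEIGHBORHOODS

Fix a regular family $\mathcal Q$. Assume that among its members containing $Q^0$ there is one, $Q^*$, that is contained in all the others. This holds if $Q^0\in\mathcal Q$. It also holds if $\mathcal Q$ is nested and some member contains $Q^0$. The correct decision is $Q^*$, and we write $k^*=k(Q^*)$.

*The Bayes Rule*

For a finite family, assign positive prior probabilities $P(C_Q)$ to the classes and prior densities $\pi_Q$ to their parameters. Under 0–1 loss the optimal rule maximizes

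$$P(C_Q\mid y)\ \propto\ P(C_Q)\int p_\theta(y)\,\pi_Q(\theta)\,d\theta. \tag{3.1}$$

*The Simplified Rule*

The counterpart of the simplified rule of [1] chooses a minimizer $\hat Q_N$, over the whole family, of

$$\mathrm{BIC}_N(Q)=-2\sup_{\theta\in\mathbb R^{k(Q)}}\ln p_\theta(y)+k(Q)\ln n. \tag{3.2}$$

Ties may be broken arbitrarily. Since $\Lambda_N(Q^*)\ge0$, a member $Q\supsetneq Q^*$ can be chosen only if

$$\Lambda_N(Q)\ge\tfrac12\big(k(Q)-k^*\big)\ln n. \tag{3.3}$$

*Comment.* Taking $\theta=0$ shows that $k(Q)\ln n\le\mathrm{BIC}_N(Q)\le2n\ln G+k(Q)\ln n$. Thus, for large $N$, no member with $k(Q)>n$ can win, whatever the data. By (2.2), the minimum exists, and the rule reads only $\Omega$ and a margin of width $O((\ln n)^{1/d})$.

## 4. PROPERTIES OF THE SIMPLIFIED RULE

*Parsimony.* We first show that only finitely many members remain in competition. Stationarity is not needed for this.

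THEOREM 3. *Under the assumptions of Section 3, with probability $1-O(N^{-9/8})$,*

$$\hat Q_N\supseteq Q^*\qquad\text{and}\qquad k(\hat Q_N)\le2k^*+2. \tag{4.1}$$

*With probability one, (4.1) holds for all large $N$.*

*Proof.* A member $Q$ not containing $Q^0$ has $r(Q)<r_0/\epsilon_0$, so there are finitely many such members. For each, the parameter space of $C_Q$ lies at a positive distance from $\theta^0$ inside that of $C_{Q\cup Q^*}$. Apply Theorem 1(a) to the family $\{Q\cup Q^*\}$ with a small fixed $s$. With probability at least $1-n^{-2}$,

$$\sup_{\theta\in\mathbb R^{k(Q)}}\ln(p_\theta/p_{\theta^0})\le-cn. \tag{4.2}$$

This excludes $Q$ for large $N$. Every other member contains $Q^*$.

Next let $2k^*+3\le k\le n^\delta$, where $\delta\le\delta_0$. By (2.2), (2.5) and (3.3), the probability of choosing a member that contains $Q^*$ and has $k$ parameters is at most

$$(2k)^C\Big[n^{-(k-2k^*)/4}(2k\ln n)^{C_2k}+n^{-2k}\Big].$$

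In this range $k\le(1+2k^*/3)(k-2k^*)$. We may therefore fix $\delta$ so small that, for large $N$ and all such $k$,

$$(2k)^C(2k\ln n)^{C_2k}\le n^{(k-2k^*)/16}.$$

The probability is then at most $2n^{-3(k-2k^*)/16}$. Its sum over $k\ge2k^*+3$ is $O(n^{-9/16})=O(N^{-9/8})$.

Finally, (2.6) contradicts (3.3) for all $k>n^\delta$ once $\gamma n^\delta>k^*/2$. This proves the probability bound. The last assertion follows from the Borel–Cantelli lemma. ∎

*Consistency for general shapes.* Let $e_N=P(\hat Q_N\ne Q^*)$ and $\bar e_j=\max_{N\in I_j}e_N$.

THEOREM 4. *Under the assumptions of Section 3, suppose also that the field is stationary.*

(a) *There is a constant $C$ such that*

$$\sum_{J\le j<2J}\bar e_j^{\,2}\le C\qquad\text{for every }J\ge1. \tag{4.3}$$

*In particular, the sizes $N\le X$ with $e_N>\varepsilon$ lie in $O(\varepsilon^{-2}\ln\ln X)$ octaves.*

(b) *With probability one, the sizes at which the rule errs have logarithmic density zero:*

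$$\frac1{\ln X}\sum_{N\le X}\frac{1\{\hat Q_N\ne Q^*\}}{N}\longrightarrow0.$$

(c) *If $H_N(Q)/\ln N$ converges for each member $Q\supsetneq Q^*$ with $k(Q)\le2k^*+2$, then $e_N\to0$ along all $N$.*

(d) *Let $\mathcal Q$ be finite, and replace $\ln n$ in (3.2) by any $b_N\to\infty$ with $b_N=o(n)$. The error probabilities of the resulting rule satisfy $J^{-1}\sum_{j<J}\bar e_j\to0$.*

*Proof.* Let $\mathcal R$ be the set of members $Q\supsetneq Q^*$ with $k(Q)\le2k^*+2$. It is finite by (2.2). Theorem 3, (3.3) and Markov's inequality give

$$e_N\le CN^{-9/8}+\sqrt{\frac2{\ln n}}\ \sum_{Q\in\mathcal R}E\sqrt{\Lambda_N(Q)}. \tag{4.4}$$

Put $a_j(Q)=\max_{N\in I_j}(E\sqrt{\Lambda_N(Q)})^2$. For $j\ge1$,

$$\bar e_j^{\,2}\le C4^{-j}+\frac Cj\sum_{Q\in\mathcal R}a_j(Q).$$

By (2.8), $\sum_{j<2J}a_j(Q)\le CJ$, which proves (4.3). The indices $1\le j\le\log_2X$ are covered by $O(\ln\ln X)$ intervals $[J,2J)$. Each contains at most $C\varepsilon^{-2}$ indices with $\bar e_j>\varepsilon$. This proves (a).

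By (4.3) and the Cauchy–Schwarz inequality, $\sum_{J\le j<2J}\bar e_j/j\le CJ^{-1/2}$. Summing over $J=1,2,4,\dots$ gives $\sum_{N\ge2}e_N/(N\ln N)<\infty$. The same series with the indicators of error in place of $e_N$ therefore converges almost surely. Kronecker's lemma gives (b).

Under the hypothesis of (c), the right side of (2.7) is $o(\ln N)$ for each $Q\in\mathcal R$. Hence (4.4) tends to zero.

For (d), (4.2) still excludes the members not containing $Q^0$, because $b_N=o(n)$. A member $Q\supsetneq Q^*$ is chosen with probability at most $\sqrt{2/b_N}\,E\sqrt{\Lambda_N(Q)}$. Now apply (2.8). ∎

*Comments.* (1) The hypothesis in (c) asks only that a scaling exponent exist. It does not require the exponent to have its Gaussian value.

(2) Random cropping gives a consistent rule at every size. Let $J=\lfloor\log_2N\rfloor$ and $1\le u\le J/2$. Apply (3.2) to a subimage of side $2^j$, with $j$ uniform on $\{J-u+1,\dots,J\}$. By (4.3), the error probability is $O(u^{-1/2})$, and $u$ may tend to infinity arbitrarily slowly.

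## 5. SPECIAL CASE (SQUARE WINDOWS)

For square windows there are no exceptional sizes, and the field need not be stationary.

THEOREM 5. *Let the image follow any law satisfying (2.1), with true range $r_0$.*

(a) *If (3.2) is minimized over all windows $W_0,W_1,W_2,\dots$, then with probability one $\hat Q_N=W_{r_0}$ for all large $N$.*

(b) *Apply the Bayes rule to a finite list of windows that includes $W_{r_0}$. Suppose the prior densities are bounded, and that of $W_{r_0}$ is bounded away from zero near $\theta^0$. Then the posterior probability of $W_{r_0}$ tends to one in probability.*

*Proof.* Here $Q^*=W_{r_0}$. Each pattern belonging to $W_R$ has a translate inside $\{0,\dots,R\}^d$, so $k(W_R)+1\le G^{(R+1)^d}$. Counting the patterns in $\{0,\dots,R+1\}^d$ that include the origin gives

$$k(W_{R+1})\ge G^{(R+2)^d-1}\ge G^{(R+1)^d+2}\ge4k(W_R)+4. \tag{5.1}$$

Thus $W_{r_0}$ is the only window satisfying (4.1), and (a) follows from Theorem 3.

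For (b), put $M_Q=\int(p_\theta/p_{\theta^0})\,\pi_Q(\theta)\,d\theta$. Since $|\ell(h)|\le Cn|h|$, integration over $|h|\le1/n$ gives $M_{Q^*}\ge cn^{-k^*}$. For a smaller window, (4.2) gives $M_Q\le e^{-cn}$ with probability tending to one.

For a larger window with $k$ parameters, use (2.4) with $s=\rho$. With probability tending to one, the region $|h|\ge\rho$ contributes at most $n^{-8k}$ to $M_Q$. Since $Ee^{\ell(h)}=1$, the region $|h|<\rho$ contributes at most $C\rho^k$ in expectation. Therefore

$$M_Q/M_{Q^*}=O_P\big(n^{k^*-k/2}(\ln n)^{k/2}\big),$$

which tends to zero by (5.1). ∎

## 6. DISCUSSION

The aim of [1] was a consistent choice of neighbors based on the likelihood. For finitely many gray levels, Theorem 5 achieves this for square windows at every parameter value. Theorem 4 achieves it for stationary fields and regular families of other shapes, apart from a sparse set of sizes.

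The closest earlier results are those of Csiszár and Shields [14] and Csiszár and Talata [10]. The first uses the explicit maximum likelihood of a Markov chain, which has no counterpart on the lattice. The second replaces the likelihood, changes the penalty and limits the radius of the candidates. Within that limit it handles all shapes at all large sizes, so neither it nor our results contain the other. Comets [16] proved consistency of maximum likelihood estimates under phase transition. That does not control the likelihood ratio at the scale $\ln n$ on which BIC makes its decision.

Several ingredients of our proofs are borrowed. The separate treatment of small and large classes follows [14]. Conditioning so that separated blocks become independent is Besag's coding method [2]. Comparing block counts with predictions from their surroundings appears in [10, 11]. The change of variables in Appendix I is Minty's parametrization of a monotone map [17].

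In Appendix II, the comparison of a Cramér transform with half-space probabilities is classical; see [18]. The lemma uses the symmetrization and counting of Vapnik and Chervonenkis [19]. Finding good scales from bounded entropy growth is a familiar device, used for example in [20]. To our knowledge, inequality (2.7) and its application to likelihood inference are new.

Our theorems concern the likelihood conditional on the observed surroundings. They make no claim about the toroidal approximation or the Gaussian models of [1]. They also leave aside the cost of computing the likelihood, for which see [21]. The main question left open is whether $e_N\to0$ along all $N$ for every stationary field in the setting of Theorem 4. By (2.7), a counterexample would need $H_N(Q)$ to gain a fixed multiple of $\ln N$ within a bounded number of octaves, infinitely often.

## APPENDIX I

This appendix contains the proof of Theorem 1. Write $r=r(Q)$ and $D=\{0,\dots,r\}^d$, and represent each translation class by a pattern inside $D$. If $k\le n$ and $N$ is large, (2.2) gives $4r+1\le N$. Each coordinate of $T$ is then an integer between $0$ and $2^dn$.

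Fix the pixels outside $\Omega$. Write $\ell_x$ and $\Lambda(x)$ for the quantities in (2.3) when $T=x$. Keeping one term of the sum in (2.3) gives $\mu(x)\le e^{-\Lambda(x)}$. Hence, for any finite set $\mathcal T$,

$$\mu\{x\in\mathcal T:\Lambda(x)\ge t\}\le|\mathcal T|\,e^{-t}. \tag{I.1}$$

In particular, with $t_1=4k\ln n$ and $N$ large,

$$\mu\{\Lambda>t_1\}\le(2^dn+1)^ke^{-t_1}\le n^{-2k}. \tag{I.2}$$

*Proof of (a).* We first show that, if $C_1$ is large enough,

$$-\nabla^2\ell(h)\succeq(n/\kappa)\,I\qquad\text{for }|h|\le1/\kappa. \tag{I.3}$$

The left side is the covariance matrix of $T$ under $p_{\theta^0+h}$. Let $u$ be a unit vector.

Place $\lfloor N/(4r+1)\rfloor^d$ cubes of side $3r+1$ in $\Omega$, at mutual distances greater than $r$. Given the remaining pixels, the cubes are independent, and $u\cdot T$ is a constant plus the sum of $u\cdot T^B$ over the cubes $B$. It suffices to bound each conditional variance from below.

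Consider the configurations of $B$ that vanish outside its central cube of side $r+1$, which we identify with $D$. In such a configuration, every occurring pattern that belongs to $Q$ and meets $B$ lies inside $D$.

Choose $\alpha$ with $|u_\alpha|\ge k^{-1/2}$. For a subset $F$ of its sites, let $y^F$ equal $\alpha$ on $F$ and zero elsewhere in $B$. Möbius inversion gives

$$u_\alpha=\sum_F(-1)^{|\alpha|-|F|}\,u\cdot T^B(y^F),\qquad T^B(y^\emptyset)=0.$$

So two configurations of $B$ have values of $u\cdot T^B$ differing by at least $2^{-|D|}k^{-1/2}$.

We have $|\theta^0\cdot T^B|\le C|D|$. For large $C_1$, we also have $|h\cdot T^B|\le k(4r+1)^d/\kappa\le1$. Every configuration of $B$ therefore has conditional probability at least $e^{-C|D|}$, with $C$ independent of $C_1$. The conditional variance is thus at least $e^{-C|D|}/k$, after enlarging $C$. Summing over the cubes and using (2.2) proves (I.3).

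Choose $\delta_0\in(0,1)$ so that $k\le n^{\delta_0}$ implies $\rho\le1/\kappa$ for large $N$. Note that $n\rho^2=16\kappa t_1$. If $\Lambda\le t_1$ and $|h|=s\in[\rho,1/\kappa]$, then (I.3) gives

$$\ell(h)\le2\ell(h/2)-\ell(0)-\frac{ns^2}{4\kappa}\le2t_1-\frac{ns^2}{4\kappa}\le-\frac{ns^2}{8\kappa}.$$

By concavity and $\ell(0)=0$, the same bound holds for $|h|\ge s$. Together with (I.2), this proves (a).

*Proof of (b).* Let $x$ be a possible value of $T$ with $\Lambda(x)\le t_1$. By the preceding argument, $\ell_x$ has a maximizer $\hat h(x)$ with $|\hat h(x)|\le\rho$. Put

$$a=\sqrt{n/\rho},\qquad z(x)=a\,\hat h(x)+x/a.$$

Then

$$|z(x)|\le\sqrt{n\rho}\,(1+2^d\sqrt k)\le n^{1/4}(2k\ln n)^C.$$

The points $z(x)$ therefore occupy at most $n^{k/4}(2k\ln n)^{Ck}$ unit cubes of $\mathbb R^k$, after enlarging $C$. Choose one value $x'$ for each occupied cube.

Suppose $z(x)$ lies in the cube of $x'$, and write $\hat h=\hat h(x)$ and $\hat h'=\hat h(x')$. Since $\hat h'$ maximizes $\ell_{x'}$,

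$$\begin{aligned}
\Lambda(x)-\ell_x(\hat h')&=\ell_{x'}(\hat h)-\ell_{x'}(\hat h')+(\hat h-\hat h')\cdot(x-x')\\
&\le(\hat h-\hat h')\cdot(x-x')\le\tfrac14|z(x)-z(x')|^2\le k/4.
\end{aligned}$$

Thus $t\le\Lambda(T)\le t_1$ implies $\ell_T(\hat h')\ge t-k/4$ for one of the chosen vectors $\hat h'$. For each of them, $e^{\ell_T(\hat h')}$ has mean one under $\mu$. The corresponding event therefore has probability at most $e^{k/4-t}$. Sum over the cubes, add (I.2), and average over the outside pixels. This proves (2.5).

*Proof of (c).* If $k>n$, then for large $N$,

$$\Lambda_N(Q)\le-\ln p_{\theta^0}(y)\le Cn\le\tfrac14k\ln n.$$

Suppose now that $n^\delta<k\le n$. By (2.2), there are at most $n^C$ such members, and $|D|\le C\ln n$ for each.

Let $V$ be the set of $s$ for which $s+D$ meets $\Omega$, so that $|V|\le2^dn$. Let $\tilde T_\alpha$ count the $s\in V$ for which $\alpha+s$ occurs. The difference $\tilde T-T$ depends only on the pixels outside $\Omega$. We show, under the unconditional law of the field, that $\tilde T$ is very likely to lie in a small nonrandom set.

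Define the *frame* of a cube to be the set of sites outside it and within distance $r_0$ of it. Let $\nu(b)$ count the $s\in V$ for which the frame of $s+D$ shows the configuration $b$. Let $w_\alpha(b)$ be the conditional probability that $\alpha$ occurs, given that the frame of $D$ shows $b$. If $\lambda<1$ is the largest one-site conditional probability of the true field, revealing the sites of $\alpha$ one at a time gives $w_\alpha(b)\le\lambda^{|\alpha|}$.

Split $V$ into residue classes modulo $r+1+r_0$ in each coordinate. There are at most $C\ln n$ classes. The cubes of one class are at mutual distances greater than $r_0$, so they are independent given all other pixels.

For a sum of independent indicators with total variance at most $v$, Bernstein's inequality bounds the probability of a deviation larger than $\sqrt{2v\tau}+\tau$ by $2e^{-\tau}$. Apply it to each class, with $v=2^dn\lambda^{|\alpha|}$ and $\tau=(\ln n)^2$. For large $N$, with probability at least $1-1/(2n)$,

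$$\Big|\tilde T_\alpha-\sum_b\nu(b)w_\alpha(b)\Big|\le(\ln n)^4\Big(1+\sqrt{n\lambda^{|\alpha|}}\Big) \tag{I.4}$$

simultaneously for all the members and all their patterns.

Let $\mathcal T_Q$ be the set of vectors in $\{0,\dots,2^dn\}^k$ that satisfy (I.4) for some integers $\nu(b)\in[0,2^dn]$. We count its elements in three steps.

First, the number of frame configurations $b$ is at most

$$\exp\big(C(r+1)^{d-1}\big)\le\exp\big(C(\ln n)^{1-1/d}\big)\le n^{\delta/2}$$

for large $N$. Each count $\nu(b)$ has at most $2^dn+1$ values.

Second, since $|D|\le C\ln n$, the number of patterns in $D$ with $|\alpha|\le\eta\ln n$ is at most $(eGC/\eta)^{\eta\ln n}$. Fix $\eta>0$ so small that this is at most $n^{\delta/2}$. Each of these coordinates has at most $2^dn+1$ values.

Third, every remaining pattern has $\lambda^{|\alpha|}\le n^{-\eta\ln(1/\lambda)}$. Once the $\nu(b)$ are given, (I.4) leaves at most $n^{1/2-3\gamma}$ values for its coordinate, for some fixed $\gamma\in(0,1/8)$.

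Since $k>n^\delta$, it follows for large $N$ that

$$\ln|\mathcal T_Q|\le2n^{\delta/2}\ln(2^dn+1)+(\tfrac12-3\gamma)k\ln n\le(\tfrac12-2\gamma)k\ln n.$$

Now condition on the pixels outside $\Omega$, and apply (I.1) to the corresponding translate of $\mathcal T_Q$. This gives

$$P\Big(\tilde T\in\mathcal T_Q,\ \Lambda_N(Q)>(\tfrac12-\gamma)k\ln n\Big)\le n^{-\gamma k}\le n^{-\gamma n^\delta}.$$

The sum over at most $n^C$ members is below $1/(2n)$ for large $N$. Together with (I.4), this proves (c). ∎

## APPENDIX II

The proof of Theorem 2 rests on the following lemma. It says that many independent vectors are unlikely to be extreme in one common direction, whatever their laws.

LEMMA. *Let $m=16k^2$, and let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^k$ with finitely supported laws $\nu_1,\dots,\nu_m$. Put*

$$p_i(h)=\nu_i\{x:h\cdot x\ge h\cdot X_i\},\qquad S=\inf_{h\in\mathbb R^k}\sum_{i=1}^mp_i(h).$$

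*Then $E(m/S)\le1025$.*

*Proof.* Fix an integer $K\ge256$. Form an $m\times K$ array of independent vectors whose $i$th row has law $\nu_i$ in each entry and begins with $X_i$. Say that an entry *wins* its row in direction $h$ if its scalar product with $h$ is strictly larger than that of every other entry in the row. Let $A$ be the event that, for some $h$, the first entry wins in at least $m/2$ rows.

The law of the array is unchanged by permutations within rows. We may therefore bound $P(A)$ by fixing the array and choosing the distinguished entry of each row independently and uniformly.

A set of $L$ linear forms on $\mathbb R^k$ has at most

$$\sum_{i\le k}2^i\binom Li\le(2L+1)^k$$

sign vectors, zero signs included. This follows by induction from the recursion $f(L,k)\le f(L-1,k)+2f(L-1,k-1)$ for the maximal number.

The winners in direction $h$ are determined by the signs of $mK(K-1)/2$ linear forms in $h$. So there are at most $(mK^2)^k$ possible lists of winners. The random choice agrees with a given list in at least $m/2$ rows with probability at most $2^mK^{-m/2}$. Since $m^k\le2^m$, $4\le K^{1/4}$ and $2k\le m/8$,

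$$P(A)\le(mK^2)^k\,2^mK^{-m/2}\le K^{-m/8}\le K^{-2}. \tag{II.1}$$

Now fix $X_1,\dots,X_m$ with $S<m/(4K)$, and choose $h$ with $\sum_ip_i(h)<m/(4K)$. The first entry fails to win row $i$ with conditional probability at most $Kp_i(h)$. The expected number of such rows is below $m/4$. By Markov's inequality, $A$ has conditional probability at least $1/2$. Hence (II.1) gives

$$P\big(m/(4S)>K\big)\le2K^{-2}\qquad(K\ge256).$$

Summing the tail probabilities,

$$E(m/S)\le4\Big(256+2\sum_{K\ge256}K^{-2}\Big)\le1025.\qquad∎$$

*Proof of Theorem 2.* Write $r=r(Q)$ and $H_N=H_N(Q)$.

Let $B\subseteq\Omega$ be a cube of side $M$, and let $\mu_B$ be the conditional law of $T$ given all pixels outside $B$. Those pixels determine $T-T^B$. By stationarity, the expected entropy of $\mu_B$ is therefore $H_M$. They also determine $\mu$, so the relative entropy satisfies

$$E\,\mathrm{KL}(\mu_B\,\|\,\mu)=E\ln\frac{\mu_B(T)}{\mu(T)}=H_N-H_M. \tag{II.2}$$

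In particular, $H_N$ is nondecreasing.

Take $M=\lfloor N/(8k)\rfloor\ge r+1$. The set $\Omega$ contains $(4k)^d\ge m=16k^2$ cubes of side $M$ at mutual distances greater than $r$. Choose $m$ of them, $B_1,\dots,B_m$, and put $X_i=T^{B_i}$.

No pattern belonging to $Q$ meets two of these cubes. Given the pixels outside their union, the cubes are independent. The vectors $X_i$ are then independent, with conditional laws $\nu_i$, and $T-\sum_iX_i$ is fixed. It follows that $\mu_{B_i}$ is the translate of $\nu_i$ by $T-X_i$.

For $h\in\mathbb R^k$, consider the half-space through the observed statistic,

$$U_h=\{x:h\cdot x\ge h\cdot T\}.$$

In the notation of the lemma, $\mu_{B_i}(U_h)=p_i(h)$. Restricting the sum in (2.3) to $U_h$ gives

$$\ell(h)\le\ln\frac1{\mu(U_h)}. \tag{II.3}$$

Relative entropy does not increase on passing to the partition formed by $U_h$ and its complement, and a binary entropy is at most $\ln2$. Thus, for every realization and every $h$,

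$$\mathrm{KL}(\mu_{B_i}\,\|\,\mu)+\ln2\ \ge\ p_i(h)\ln\frac1{\mu(U_h)}. \tag{II.4}$$

Sum (II.4) over $i$, use (II.3), and take the supremum over $h$. We obtain

$$\Lambda_N(Q)\le\frac mS\cdot\frac1m\sum_{i=1}^m\Big(\mathrm{KL}(\mu_{B_i}\,\|\,\mu)+\ln2\Big). \tag{II.5}$$

By the lemma, applied conditionally, the first factor has mean at most $1025$. By (II.2), the second has mean $H_N-H_M+\ln2$. Taking square roots and applying the Cauchy–Schwarz inequality proves (2.7).

To obtain (2.8), let $b$ be the least integer with $2^b\ge8k$. For large $j$ and $N\in I_j$, monotonicity gives

$$H_N-H_{\lfloor N/(8k)\rfloor}\le H_{2^{j+1}}-H_{2^{j-b}}.$$

When these bounds are summed over large $j<J$, each increment $H_{2^{i+1}}-H_{2^i}$ is counted at most $b+1$ times. Counting the possible values of $T$, we find that the sum is at most

$$(b+1)H_{2^J}\le(b+1)\,k\ln\big((2^J+r)^d+1\big).$$

Since $(b+1)\ln2\le\ln(32k)$, the left side of (2.8) is at most

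$$1025\big(dk\ln(32k)+\ln2\big)\le1200\,dk\ln(32k).\qquad∎$$
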